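# Lipschitz Sampling of Probabilistic Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that correlated sampling from high-dimensional product distributions can be done in polynomial time. Two parties whose models are at total variation distance $\delta$ disagree with probability at most $(1+\varepsilon)\,2\delta/(1+\delta)$, which is optimal up to the factor $1+\varepsilon$. We also obtain dimension-free bounds for Bayesian networks, in polynomial time when the width is small and in quasi-polynomial time in general. The method replaces a model by a short random list of weighted configurations whose log-weights are Lipschitz, in mean square, in the parameters. It yields a polynomial-time rounding of $\mathbb R^N$ to $\mathbb Z^N$ that separates two points with probability at most $\pi+\varepsilon$ times their Euclidean distance. This settles whether replicable mean estimation can be both computationally efficient and, up to logarithmic factors, sample optimal.

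## 1 Introduction

Correlated sampling lets two parties, who share random numbers but cannot communicate, draw from their own distributions so that the draws usually coincide when the distributions are close.

The schemes of (Broder, 1997; Kleinberg & Tardos, 2002; Holenstein, 2007) disagree with probability at most $2\delta/(1+\delta)$, where $\delta$ is the total variation distance. No better function of $\delta$ is possible (Bavarian et al., 2020). For a model on $N$ variables, these schemes take time exponential in $N$. The efficient alternative couples one variable at a time, as is done for language models in (Daliri et al., 2024). This loses a factor $\sqrt N$ even for independent coins: shifting $N$ fair coins by $t/\sqrt N$ gives $\delta=O(t)$, but a disagreement of order $\min(1,t\sqrt N)$. The first question is whether efficiency requires this loss.

The same gap appears in geometry. (Kindler et al., 2008) constructed a random rounding of $\mathbb R^N$ to $\mathbb Z^N$ that separates $\mathbf y$ from $\mathbf y'$ with probability $O(\|\mathbf y-\mathbf y'\|_2)$. Their procedure takes exponential time, while rounding each coordinate separately gives only $\|\mathbf y-\mathbf y'\|_1$. The second question is whether the Euclidean guarantee is attainable in polynomial time.

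An estimator is *replicable* (Impagliazzo et al., 2022) if two runs on independent samples, with shared random numbers, usually return the same answer. (Bun et al., 2023) used correlated sampling to obtain sample-efficient but slow replicable algorithms. (Hopkins et al., 2024) determined the sample complexity of replicable mean estimation and tied it to tilings of small surface area. They left efficient constructions open. Their polynomial-time estimators, the best that we know of, lose a factor $N$ up to logarithms. The third question is whether this factor can be removed.

In this paper, we answer all three questions. Theorem 13 gives a nearly optimal polynomial-time sampler for independent variables, and Theorems 15 and 17 treat Bayesian networks. Theorems 19 and 20 give the rounding and the estimator.

The starting point is the idea of (Honorio, 2011) that a Lipschitz bound on the log-likelihood, averaged over the data, forces two models to overlap. We apply it to an auxiliary Bayesian network that records which configurations survive a random pruning. Its parameters are the log-probabilities of the input model, so Lipschitz continuity makes the two parties keep nearly the same configurations.

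Several ingredients have precedents. Pruning with shared thresholds resembles priority sampling (Duffield et al., 2007), and Poisson processes are used for simulation in (Li & El Gamal, 2018). Weighted lists are merged along a tree in (Lindsten et al., 2017). Noise on dyadic sums comes from private counting (Dwork et al., 2010), and the squared sine density from (Kindler et al., 2008).

## 2 Preliminaries

This section defines the models, the sampling task and two standard tools. Table 1 collects the notation. After padding with constant variables, $N$ is a power of two.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\delta$ | total variation distance $\frac12\sum_{\mathbf x}\lvert P(\mathbf x)-Q(\mathbf x)\rvert$ |
| $B$ | affinity $\sum_{\mathbf x}\sqrt{P(\mathbf x)Q(\mathbf x)}$ |
| $H$ | Hellinger distance $\sqrt{1-B}$, so that $H^2\le\delta\le\sqrt2H$ |
| $v$ | a *block*, i.e. a dyadic subinterval of $\{1,\dots,N\}$; there are $2N-1$ blocks |
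| $v',v''$ | left and right halves of $v$ |
| $o$ | the root block $\{1,\dots,N\}$ |
| $L$ | number of levels of blocks, $1+\log_2N$ |
| $A_v$ | block sum $\sum_{i\in v}a_i$ of $\mathbf a\in\mathbb R^N$ |
| $\lVert\mathbf a\rVert_*$ | the norm $(\frac1L\sum_vA_v^2)^{1/2}$, which is at most $\lVert\mathbf a\rVert_1$ |

**Definition 1.** *A Bayesian network on $\{1,\dots,q\}^N$ is a distribution $P(\mathbf x)=\prod_iP(x_i|\mathbf x_{<i})$, where each factor depends on $\mathbf x_{<i}$ only through the parents of $i$. The frontier $F_i$ is the set of $j<i$ that have a child in $\{i,\dots,N\}$. The width of the graph is $\omega=\max_i|F_i|$.*

Product distributions have width 0 and Markov chains have width 1. We only need to evaluate the conditional probabilities, so autoregressive models are included.

**Definition 2.** *An $\eta$-accurate correlated sampler for a class of models maps a model $P$ and shared random numbers to a configuration $X_P$ in the support of $P$, whose law is within $\eta$ of $P$ in total variation. Its disagreement is $\mathbb P[X_P\ne X_Q]$.*

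Running times are expected numbers of operations on real numbers, counting elementary functions and evaluations of conditional probabilities. The shared randomness is a sequence of independent uniform numbers in $[0,1)$.

We do not assume a random oracle. A polynomial with $J$ independent uniform coefficients, evaluated modulo 1 at distinct integers, gives $J$-wise independent uniform values. This holds because a nonsingular integer matrix, here a Vandermonde matrix, preserves the uniform law on the torus. We apply such functions to tuples of integers through a fixed injective encoding.

**Lemma 3.** *Give each element $z$ of a finite set an independent standard exponential clock $E_z$. For a nonzero weight vector $\mathbf w\ge0$, call the minimizer of $E_z/w_z$ the winner of the race. Then $z$ wins with probability proportional to $w_z$. The winners for $\mathbf w$ and $\mathbf w'$ differ with probability at most*

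$$\|\mathbf w-\mathbf w'\|_1\Big/\sum_z\max(w_z,w'_z). \tag{1}$$

*Proof.* The first claim is standard. If $w_zw'_z>0$, integrating over $E_z$ shows that $z$ wins both races with probability $1/\sum_y\max(w_y/w_z,w'_y/w'_z)$. This is at least $\min(w_z,w'_z)/\sum_y\max(w_y,w'_y)$. Summing over $z$ gives eq.(1). ☐

**Lemma 4.** *The ancestral sampler, which draws $x_1,\dots,x_N$ by successive races, is exact and has disagreement at most $4N\delta$.*

*Proof.* Both parties reach a prefix $\mathbf y$ with probability at most $P(\mathbf y)$. By Lemma 3, they then split with probability at most $\sum_x|P(x|\mathbf y)-Q(x|\mathbf y)|$. We have

$$P(\mathbf y)\,|P(x|\mathbf y)-Q(x|\mathbf y)|\le|P(\mathbf y,x)-Q(\mathbf y,x)|+|P(\mathbf y)-Q(\mathbf y)|\,Q(x|\mathbf y).$$

Hence each step contributes at most $4\delta$. ☐

## 3 Lipschitz Pruning and Implications

In this section, we extend a model by auxiliary variables and show that the extension nearly preserves total variation. We then turn the extension into a short list, and the list into a sampler.

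### 3.1 Lipschitz Extension

Fix $W\ge2$ and $m\ge1$. Let $\psi(s)=\frac2W\sin^2(\pi s/W)$ on $(0,W)$, and $\psi=0$ elsewhere. This is a continuously differentiable density with Fisher information $I=\int\psi'^2/\psi=4\pi^2/W^2$. For $u>0$, define

$$g(t,u)=\frac tu\,\psi\Big(\log\frac u{mt}\Big)\quad\text{for }t>0,\qquad g(0,u)=0. \tag{2}$$

The function $g$ is continuously differentiable in $t$, and

$$\int_0^\infty g(t,u)\,du=t,\qquad 0\le g\le\frac1m,\qquad g(t,u)>0\iff mt<u<mte^W. \tag{3}$$

**Definition 5.** *Given $p_1,\dots,p_N\ge0$ and a mark $u_v>0$ for each block, define weights recursively by*

$$\hat w_{\{i\}}=p_i,\qquad \hat w_v=w_{v'}w_{v''}\ \text{ if }|v|>1,\qquad w_v=g(\hat w_v,u_v). \tag{4}$$

*The extension of a Bayesian network $P$ is $\tilde P(\mathbf x,\mathbf u)=w_o$, computed with $p_i=P(x_i|\mathbf x_{<i})$.*

By eq.(3), integrating $w_v$ over the marks inside $v$, from the top down, gives $\prod_{i\in v}p_i$. Thus $\tilde P$ is a probability density with marginal $P$.

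For $\boldsymbol\theta\in\mathbb R^N$, take $p_i=e^{\theta_i}$ and define

$$k(\mathbf u|\boldsymbol\theta)=\frac{w_o}{\prod_ip_i}=\prod_v\frac{\psi(s_v)}{u_v},\qquad s_v=\log\frac{u_v}{m\hat w_v}, \tag{5}$$

where the product form holds wherever $w_o>0$. This is a Bayesian network on the marks, under which the $s_v$ are independent with density $\psi$. When $P(\mathbf x)>0$, we have $\tilde P(\mathbf x,\mathbf u)=P(\mathbf x)k(\mathbf u|\boldsymbol\theta)$ with $\theta_i=\log P(x_i|\mathbf x_{<i})$.

We show that the log-likelihood of this network is Lipschitz in mean square. Let

$$\gamma=\frac{\pi\sqrt L}{W}\,e^{2\pi^2L/W^2}. \tag{6}$$

**Lemma 6.** *For all $\boldsymbol\theta,\mathbf a\in\mathbb R^N$, the derivative of $\log k(\mathbf u|\boldsymbol\theta)$ in the direction $\mathbf a$ has second moment at most $4\gamma^2\|\mathbf a\|_*^2$ under $k(\cdot|\boldsymbol\theta)$. Consequently, $k(\cdot|\boldsymbol\theta)$ and $k(\cdot|\boldsymbol\theta+\mathbf a)$ are within $\gamma\|\mathbf a\|_*$ in total variation.*

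*Proof.* Let $D_v$ and $\hat D_v$ be the directional derivatives of $\log w_v$ and $\log\hat w_v$ at fixed $\mathbf u$. By eq.(2) and eq.(4),

$$\hat D_{\{i\}}=a_i,\qquad\hat D_v=D_{v'}+D_{v''},\qquad D_v=\xi_v\hat D_v,\qquad\xi_v=1-\frac{\psi'(s_v)}{\psi(s_v)}.$$

The $\xi_v$ are independent, with mean 1 and variance $I$. Therefore $\mathbb E D_v=A_v$ and

$$\operatorname{Var}D_v=(1+I)\operatorname{Var}\hat D_v+IA_v^2.$$

Here $\operatorname{Var}\hat D_v$ is zero for a singleton and equals $\operatorname{Var}D_{v'}+\operatorname{Var}D_{v''}$ otherwise. The derivative of $\log k$ is $D_o-A_o$. Unrolling the recursion, its second moment is

$$I\sum_v(1+I)^{\operatorname{depth}(v)}A_v^2\le IL\,e^{IL}\|\mathbf a\|_*^2=4\gamma^2\|\mathbf a\|_*^2.$$

For each $\mathbf u$, the function $t\mapsto k(\mathbf u|\boldsymbol\theta+t\mathbf a)$ is nonnegative and continuously differentiable on $\mathbb R$. Its derivative therefore vanishes at its zeros. By Cauchy–Schwarz, $\int|\partial_tk|\,d\mathbf u\le2\gamma\|\mathbf a\|_*$ for every $t$. Integrating over $t\in[0,1]$ proves the second claim. ☐

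### 3.2 Total Variation Distance

We now compare the extensions of two networks with the same variable order. When $P(\mathbf x)Q(\mathbf x)>0$, let $a_i(\mathbf x)=\log\frac{P(x_i|\mathbf x_{<i})}{Q(x_i|\mathbf x_{<i})}$. Summing over these $\mathbf x$, define

$$\Gamma=\sum_{\mathbf x}\min(P(\mathbf x),Q(\mathbf x))\,\|\mathbf a(\mathbf x)\|_*. \tag{7}$$

Section 4 bounds $\Gamma$ independently of $N$.

**Theorem 7.** *The total variation distance $\tilde\delta$ between $\tilde P$ and $\tilde Q$ satisfies $\delta\le\tilde\delta\le\delta+\gamma\Gamma$.*

*Proof.* The lower bound holds because $P$ and $Q$ are marginals. By Lemma 6,

$$\int\min(\tilde P(\mathbf x,\mathbf u),\tilde Q(\mathbf x,\mathbf u))\,d\mathbf u\ge\min(P(\mathbf x),Q(\mathbf x))\big(1-\gamma\|\mathbf a(\mathbf x)\|_*\big).$$

Summing over $\mathbf x$ gives $1-\tilde\delta\ge1-\delta-\gamma\Gamma$. ☐

### 3.3 Short Lists

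We discretize the marks with shared Poisson processes. Arrange the blocks in post-order: first those inside $v'$, then those inside $v''$, then $v$.

For each block $v$ and integer $r\ge1$, draw an independent copy $U_{v,r}$ of a pairwise independent uniform function. For a key $\kappa$, let $\Pi_{v,\kappa}$ be the point process on $(0,\infty)$ whose $r$-th gap is $-\log U_{v,r}(\kappa)$. It is a unit-rate Poisson process. Different blocks have independent families of processes, and within a block any two keys have independent processes. The *rank* of a point is its position in its process.

We use one of two kinds of keys for a block $v=\{i,\dots,j\}$.

- **Full keys**, with $m=1$. The key consists of $x_1,\dots,x_j$ and the ranks of the marks of all earlier blocks.
- **Short keys**, with $m=2N$, for networks on a fixed graph. The key consists of the values of $\mathbf x$ on $F_i\cup v$ and the ranks of the marks of the blocks strictly inside $v$.

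**Definition 8.** *A path is a pair $(\mathbf x,\mathbf u)$ in which every $u_v$ is a point of $\Pi_{v,\kappa}$, where $\kappa$ is the key of $v$. The list of $P$ consists of the paths with $\tilde P(\mathbf x,\mathbf u)>0$, each with weight $\tilde P(\mathbf x,\mathbf u)$.*

The set of paths does not depend on the conditional probabilities, so it is common to both parties.

**Lemma 9.** *For every measurable $f\ge0$,*

$$\mathbb E\sum_{\text{paths}}f(\mathbf x,\mathbf u)=\sum_{\mathbf x}\int f(\mathbf x,\mathbf u)\,d\mathbf u. \tag{8}$$

*In particular, the expected $\ell_1$ distance between the weighted lists of $P$ and $Q$ is $2\tilde\delta$.*

*Proof.* Condition on the processes of all blocks except the last. For each choice of $\mathbf x$ and of the earlier marks, the last mark ranges over a unit-rate Poisson process. The expected sum over that mark is therefore an integral. Repeat for the remaining blocks in reverse order. The last claim is the case $f=|\tilde P-\tilde Q|$. ☐

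**Lemma 10.** *The list of $P$ has expected length at most $me^W$. Its total weight $Z$ satisfies $\mathbb EZ=1$ and $\mathbb EZ^2\le3N$. It can be computed in time $\operatorname{poly}(N,q,e^{WL})$ with full keys, and in time $\operatorname{poly}(N,q^{\omega+1},e^W)$ with short keys.*

*Proof.* Lemma 9 gives $\mathbb EZ=1$. By eq.(3), the root mark lies in an interval of length at most $me^W\hat w_o$. Since $\hat w_o$ is a probability density in the remaining variables, Lemma 9 also gives the bound on the length.

Both computations use the following *pruning step*. A proposal of weight $t\le1$ is replaced by one entry of weight $g(t,u)$ for each point $u\in(mt,mte^W)$ of its process. This reads at most $1+me^W$ points on average. The new weights have a sum with mean $t$ and variance $\int g^2du\le t/m$. The sums for distinct keys are uncorrelated.

*Full keys.* Sweep the blocks in order, and keep all histories of positive weight. A history consists of the values and marks chosen so far. Its weight is the product of $w_b$ over the maximal completed blocks $b$, of which there are at most $L$. Before a singleton $\{i\}$, branch over $x_i$ and multiply by $P(x_i|\mathbf x_{<i})$. This preserves the total weight.

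The mark of each maximal completed block $b$ lies in an interval of length at most $e^W\hat w_b$. The product of these $\hat w_b$ is a probability density in the other variables of the history. By the argument of Lemma 9, the expected number of histories is at most $e^{WL}$, or $qe^{WL}$ after branching. This gives the running time.

Just before block $v$, a history has weight $c\hat w_v$ with $c\le1$. Pruning replaces it by a total weight with mean $c\hat w_v$ and variance at most $c^2\hat w_v\le c\hat w_v$. Distinct histories have distinct keys. Hence each block adds at most 1 to the second moment of the total weight, and $\mathbb EZ^2\le2N$.

*Short keys.* For each block $v=\{i,\dots,j\}$ and each assignment $\mathbf c$ to $F_i$, build a table $T(v,\mathbf c)$. It lists the values and marks inside $v$ that have $w_v>0$. For a singleton, the proposals are the $q$ symbols. Otherwise, each entry of $T(v',\mathbf c)$ determines, together with $\mathbf c$, an assignment $\mathbf c'$ to the frontier of $v''$. Pair that entry with every entry of $T(v'',\mathbf c')$ and multiply the weights. Then prune the proposals.

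Each table has expected total weight 1 and expected length at most $me^W$. The tables of $v'$ are independent of those of $v''$, so a table has at most $q+(me^W)^2$ proposals on average. There are at most $2Nq^\omega$ tables, which gives the running time.

Let $\sigma_v\ge1$ be the largest second moment of the total weight of $T(v,\mathbf c)$ over all $\mathbf c$. By independence of the halves and Cauchy–Schwarz, the total weight of the proposals has second moment at most $\sigma_{v'}\sigma_{v''}$. Pruning adds at most $1/m$. Thus $\sigma_v\le(1+1/m)\sigma_{v'}\sigma_{v''}$, and $\sigma_v\le1+1/m$ for a singleton. It follows that $\mathbb EZ^2\le(1+1/m)^{2N}\le e$. ☐

### 3.4 Correlated Sampling

We show that one race over several independent lists attains the classical bound, with $\tilde\delta$ in place of $\delta$.

**Theorem 11.** *For $\eta\in(0,1]$ and either kind of key, there is an $\eta$-accurate correlated sampler with*

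$$\mathbb P[X_P\ne X_Q]\le(1+\eta)\frac{2\tilde\delta}{1+\tilde\delta}. \tag{9}$$

*Its running time is polynomial in $1/\eta$ and in the corresponding bound of Lemma 10.*

*Proof.* Let $\zeta=c_0\eta/N$ for a small absolute constant $c_0>0$. Set $M=\lceil N/\zeta^4\rceil$ and $J=\lceil Mme^W/\zeta\rceil$. The sampler has four steps.

1. Compute $M$ independent lists, take their disjoint union, and divide the weights by $M$.
2. Draw a shared threshold uniformly from $[J,2J]$. *Fail* if the length $n_P$ of the union exceeds it.
3. Add a dummy entry of weight $\zeta$, and run a race with shared $(4J+1)$-wise independent clocks. *Fail* if the dummy wins. Otherwise output the configuration of the winner.
4. After a failure, run the ancestral sampler with separate shared randomness.

The output lies in the support of $P$, and the running time follows from Lemma 10. When both parties reach step 3, their entries number at most $4J+1$ in all, so their clocks are fully independent.

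*Accuracy.* Let $\hat P(\mathbf x)$ be the weight that step 1 puts on $\mathbf x$, and let $\bar Z$ be the total weight. Then $\mathbb E\hat P=P$ and $\operatorname{Var}\bar Z\le3\zeta^4$. Step 2 fails with probability at most $\zeta$. The dummy wins with probability at most $2\zeta+\mathbb P[\bar Z<1/2]$. So the probability of failure is $O(\zeta)$.

Condition on the lists and the threshold, and let $\varphi$ be the conditional probability of failure. If step 3 is reached, it outputs $\mathbf x$ with probability $\hat P(\mathbf x)/(\bar Z+\zeta)$. Otherwise $\varphi=1$. In both cases, the conditional law of the output is within $|\bar Z-1|+\zeta+2\varphi$ of $\hat P$ in $\ell_1$. Taking expectations, the law of $X_P$ is within $O(\zeta)$ of $P$.

*Disagreement.* It can arise in three ways.

First, exactly one party may fail in step 2. This has probability at most $\mathbb E|n_P-n_Q|/J$. By eq.(3), the two intervals allowed for the root mark have a symmetric difference of length at most $2me^W|\hat w_o^P-\hat w_o^Q|$. The functions $\hat w_o^P$ and $\hat w_o^Q$ are marginals of $\tilde P$ and $\tilde Q$, so their $L_1$ distance is at most $2\tilde\delta$. By Lemma 9, the probability is at most $4Mme^W\tilde\delta/J\le4\zeta\tilde\delta$.

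Second, both may reach step 3 and get different winners. For the $l$-th pair of lists, before division by $M$, let $S_l$ be the sum of $|\tilde P-\tilde Q|$ and $Y_l$ the sum of $\max(\tilde P,\tilde Q)$. Lemmas 9 and 10 give

$$\mathbb ES_l=2\tilde\delta,\qquad\mathbb EY_l=1+\tilde\delta,\qquad\mathbb EY_l^2\le12N.$$

Let $Y=\frac1M\sum_{l\ge2}Y_l$. By Lemma 3, symmetry and independence of the copies, the probability is at most

$$\mathbb E\,\frac{\frac1M\sum_lS_l}{\zeta+\frac1M\sum_lY_l}\le2\tilde\delta\;\mathbb E\frac1{\zeta+Y}.$$

We have $\mathbb EY\ge1+\tilde\delta-2/M$, and Chebyshev's inequality gives $\mathbb P[Y<\mathbb EY-\zeta]\le12\zeta^2$. Hence

$$\mathbb E\frac1{\zeta+Y}\le\frac1{1+\tilde\delta-2/M}+12\zeta=\frac{1+O(\zeta)}{1+\tilde\delta}.$$

Third, both may fail and then disagree in step 4. By Lemma 4, this has probability $O(\zeta N\delta)$.

Since $\delta\le\tilde\delta\le1$, the three contributions add up to at most $(1+O(\zeta N))\,2\tilde\delta/(1+\tilde\delta)$. A small enough $c_0$ gives both claims. ☐

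## 4 Efficiently Sampled Models

In this section, we bound $\Gamma$ and obtain samplers for independent variables, networks of small width and arbitrary networks. Let $\varepsilon,\eta\in(0,1]$. Unless stated otherwise, we take $W=250\sqrt L/\varepsilon$ and apply Theorem 11 with accuracy $\min(\eta,\varepsilon/3)$. Then

$$\gamma\le\varepsilon/70,\qquad e^W\le N^{O(1)}e^{O(1/\varepsilon^2)}. \tag{10}$$

### 4.1 Independent Variables

For product distributions, $\Gamma$ is at most a constant times $\delta$.

**Lemma 12.** *If $P=\prod_iP_i$ and $Q=\prod_iQ_i$, then $\Gamma\le8\delta$.*

*Proof.* We may assume $B>0$. Take expectations under the product distribution $\sqrt{PQ}/B$. Then the $a_i$ are independent and $\Gamma\le B\,\mathbb E\|\mathbf a\|_*$. On the common support, $|P-Q|=2\sqrt{PQ}\,|\sinh(A_o/2)|\ge\sqrt{PQ}\,|A_o|$. Therefore $B\,\mathbb E|A_o|\le2\delta$.

Let $\mathbf b$ be the difference of two independent copies of $\mathbf a$. Multiplying its coordinates by independent random signs does not change its law. Over such signs, the squared norm $\|\cdot\|_*^2$ averages to $\|\mathbf b\|_2^2$. Jensen's and Khintchine's inequalities give

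$$\mathbb E\|\mathbf a-\mathbb E\mathbf a\|_*\le\mathbb E\|\mathbf b\|_*\le\mathbb E\|\mathbf b\|_2\le\sqrt2\,\mathbb E\Big|\sum_ib_i\Big|\le2\sqrt2\,\mathbb E|A_o|.$$

It remains to bound the mean. For $p,p'\ge0$,

$$\Big|\sqrt{pp'}\log\frac p{p'}-(p-p')\Big|\le(\sqrt p-\sqrt{p'})^2,$$

where the first term is zero if $pp'=0$. For $t=|\log(p/p')|$, this is the inequality $2\sinh(t/2)-t\le2\cosh(t/2)-2$, which is equivalent to $1-t/2\le e^{-t/2}$.

Let $B_i$ be the affinity of $P_i$ and $Q_i$. Summing over the symbols gives $|\mathbb Ea_i|\le2(1-B_i)/B_i$. Since $B=\prod_iB_i$,

$$B\,\|\mathbb E\mathbf a\|_*\le2\sum_i(1-B_i)\prod_{j\ne i}B_j\le2(1-B)\le2\delta.$$

Altogether, $\Gamma\le(4\sqrt2+2)\delta\le8\delta$. ☐

**Theorem 13.** *Product distributions have an $\eta$-accurate correlated sampler with running time $e^{O(1/\varepsilon^2)}\operatorname{poly}(N,q,1/\eta)$ and*

$$\mathbb P[X_P\ne X_Q]\le(1+\varepsilon)\frac{2\delta}{1+\delta}. \tag{11}$$

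*Proof.* Use short keys with $\omega=0$. Theorem 7, Lemma 12 and eq.(10) give $\delta\le\tilde\delta\le(1+\varepsilon/3)\delta$. Apply Theorem 11 and $(1+\varepsilon/3)^2\le1+\varepsilon$. ☐

### 4.2 Networks of Small Width

For dependent variables, we measure the remaining error by

$$\Delta=\min\big(H,\ \delta\log(e/\delta)\big).$$

The second half of the next proof is a weak-type square function argument, in the manner of (Burkholder, 1966).

**Lemma 14.** *Any two Bayesian networks with the same variable order satisfy $\Gamma\le\sqrt8H$ and $\Gamma\le17\,\delta\log(e/\delta)$. In particular, $\Gamma\le17\Delta$.*

*Proof.* Let $B_{\le j}$ be the affinity of the marginals on the first $j$ variables, with $B_{\le0}=1$. Fix $v=\{i,\dots,j\}$. Summing $\sqrt{PQ}$ over the variables after $j$ contributes a factor at most 1. Applying $\sqrt{pp'}\log^2(p/p')\le4(\sqrt p-\sqrt{p'})^2$ to the conditional laws of $\mathbf x_v$ then gives

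$$\sum_{\mathbf x}\sqrt{PQ}\,A_v^2\le8(B_{\le i-1}-B_{\le j}).$$

These bounds telescope within each level. Writing $\mu=\min(P,Q)\le\sqrt{PQ}$, we obtain

$$\sum_{\mathbf x}\mu(\mathbf x)\|\mathbf a(\mathbf x)\|_*^2\le8H^2\le8\delta. \tag{12}$$

Cauchy–Schwarz proves the first claim. It also proves the second claim when $\delta=0$ or $\delta>1/2$.

Now assume $0<\delta\le1/2$, and work under $(P+Q)/2\ge\mu$. The sequence

$$T_j=\frac{P(\mathbf x_{\le j})-Q(\mathbf x_{\le j})}{P(\mathbf x_{\le j})+Q(\mathbf x_{\le j})}$$

is a martingale with $T_0=0$ and $\mathbb E|T_N|=\delta$. Fix $0<\lambda\le1/2$, and let $\mathcal E$ be the event $\max_j|T_j|\le\lambda$. By Doob's inequality, $\mathcal E$ fails with probability at most $\delta/\lambda$. On $\mathcal E$, we have $a_1+\dots+a_j=2\operatorname{artanh}T_j$, so $|A_v|\le\frac83|T_j-T_{i-1}|$.

Let $h(t)=t^2/2$ for $|t|\le\lambda$, and $h(t)=\lambda|t|-\lambda^2/2$ otherwise. By convexity, the terms

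$$h(T_j)-h(T_{i-1})-h'(T_{i-1})(T_j-T_{i-1})$$

are nonnegative. On $\mathcal E$ they equal $(T_j-T_{i-1})^2/2$. Within a level, their expectations add up to $\mathbb Eh(T_N)\le\lambda\delta$. Therefore $\mathbb E[\|\mathbf a\|_*^2\,1_{\mathcal E}]\le15\lambda\delta$, and Markov's inequality gives

$$\mu\{\|\mathbf a\|_*>\lambda\}\le16\delta/\lambda.$$

For $\lambda>1/2$, eq.(12) bounds the same quantity by $8\delta/\lambda^2$. For $\lambda<\delta$, we bound it by 1. Integrating over $\lambda$ gives $\Gamma\le\delta+16\delta\log\frac1{2\delta}+16\delta$, which proves the second claim. ☐

**Theorem 15.** *The Bayesian networks on a given graph of width $\omega$ have an $\eta$-accurate correlated sampler with running time $e^{O(1/\varepsilon^2)}\operatorname{poly}(N,q^{\omega+1},1/\eta)$ and*

$$\mathbb P[X_P\ne X_Q]\le(1+\varepsilon)\frac{2\delta}{1+\delta}+\varepsilon\Delta. \tag{13}$$

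*Proof.* Use short keys. By Theorems 7 and 11, the disagreement is at most $(1+\varepsilon)\frac{2\delta}{1+\delta}+4\gamma\Gamma$. Lemma 14 and eq.(10) give $4\gamma\Gamma\le\varepsilon\Delta$. ☐

**Remark 16.** *A discrete Markov random field with a path decomposition of width $\omega$ can be written, by variable elimination, as a Bayesian network of width at most $\omega$. Graphs of bounded treewidth have pathwidth $O(\log N)$ (Bodlaender, 1998). Theorem 15 therefore gives polynomial time for fields of bounded treewidth over a fixed alphabet.*

### 4.3 Arbitrary Bayesian Networks

Full keys do not refer to the graph. The two parties may have different parent sets, of any size, provided that they use the same variable order.

**Theorem 17.** *The class of all Bayesian networks with a given variable order has $\eta$-accurate correlated samplers with each of the following guarantees:*

1. *disagreement as in eq.(13), in time $N^{O(\sqrt{\log N}/\varepsilon)}\operatorname{poly}(q,1/\eta)$;*
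2. *disagreement $O_\varepsilon(N^\varepsilon\Delta)$, in time $N^{O(1/\sqrt\varepsilon)}\operatorname{poly}(q,1/\eta)$.*

*Proof.* Use full keys, and assume $N\ge2$. For the first claim, repeat the proof of Theorem 15 and note that $WL=O(L^{3/2}/\varepsilon)$.

For the second claim, take $W=8/\sqrt\varepsilon$. Then $e^{WL}=N^{O(1/\sqrt\varepsilon)}$, and eq.(6) gives $\gamma\le\sqrt L\,(2N)^{\varepsilon/2}=O_\varepsilon(N^\varepsilon)$. The disagreement is at most $4(\delta+\gamma\Gamma)$. We conclude with Lemma 14 and $\delta\le\sqrt2\Delta$. ☐

**Remark 18.** *Suppose that $\log P(\mathbf x|\boldsymbol\Theta)$ is Lipschitz in the $\ell_p$-norm with constant $K(\mathbf x)$, as in (Honorio, 2011), on a convex set of parameters. Let $\bar K^2=\sup_{\boldsymbol\Theta}\mathbb E_{\boldsymbol\Theta}[K(\mathbf x)^2]$. Differentiating $\sqrt P$ along a segment gives $\delta\le\sqrt2H\le\frac12\bar K\|\boldsymbol\Theta_1-\boldsymbol\Theta_2\|_p$. By eq.(13), the samples themselves differ with probability at most $(1+2\varepsilon)\bar K\|\boldsymbol\Theta_1-\boldsymbol\Theta_2\|_p$.*

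## 5 Rounding and Replicability

First, we obtain the Euclidean rounding guarantee of (Kindler et al., 2008) in polynomial time.

**Theorem 19.** *For every fixed $\varepsilon>0$, there is a random map $R:\mathbb R^N\to\mathbb Z^N$, computable at any point in time $\operatorname{poly}(N)$, such that for all $\mathbf y,\mathbf y'$,*

$$\|R(\mathbf y)-\mathbf y\|_\infty<1,\qquad\mathbb P[R(\mathbf y)\ne R(\mathbf y')]\le(\pi+\varepsilon)\|\mathbf y-\mathbf y'\|_2. \tag{14}$$

*Proof.* For $t\in\mathbb R$, let $p_t(z)=\cos^2(\pi(t-z)/2)$ on the integers $z$ with $|t-z|<1$. This is a probability distribution, and $\sqrt{p_t}$ moves with speed $\pi/2$ in $\ell_2(\mathbb Z)$. The squared Hellinger distance is subadditive over products. Hence $\prod_ip_{y_i}$ and $\prod_ip_{y'_i}$ satisfy

$$\delta\le\sqrt2H\le\frac\pi2\|\mathbf y-\mathbf y'\|_2.$$

Reduce every coordinate modulo 3, which does not increase $\delta$. Apply Theorem 13 with $q=3$, $\eta=1$ and parameter $\min(1,\varepsilon/\pi)$. The output lies in the support, so it lifts to a unique integer vector $R(\mathbf y)$ with $\|R(\mathbf y)-\mathbf y\|_\infty<1$.

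If $\|\mathbf y-\mathbf y'\|_2<1$, the two lifts differ by less than 3 in every coordinate. Equal residues then give equal lifts, and eq.(14) follows from eq.(11). At larger distances the bound is trivial. ☐

The constant in eq.(14) cannot be below $1/2$, since two points at distance 2 along an axis must be rounded differently.

Next, we turn to estimation. An estimator is *$\rho$-replicable* if two runs on independent samples, with the same internal randomness, differ with probability at most $\rho$.

**Theorem 20.** *Let $\alpha>0$ and $\rho\in(0,1)$. For distributions on $\mathbb R^N$ whose coordinates have variance at most 1, there are $\rho$-replicable polynomial-time estimators of the mean that achieve, with probability at least $1-\rho^2/32$,*

1. *$\ell_\infty$ error at most $\alpha$, from $\lceil128N/(\alpha^2\rho^2)\rceil$ samples;*
2. *$\ell_2$ error at most $\alpha$, from $\lceil128N^2/(\alpha^2\rho^2)\rceil$ samples.*

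*Proof.* Fix $s>0$ and $n\ge32N/(s^2\rho^2)$. Output $sR(\bar{\mathbf y}/s)$, where $\bar{\mathbf y}$ is the mean of $n$ samples and $R$ satisfies eq.(14) with constant 4. Two independent sample means are at expected Euclidean distance at most $\sqrt{2N/n}$. The outputs therefore differ with probability at most $4\sqrt{2N/n}/s\le\rho$.

By Markov's inequality, $\bar{\mathbf y}$ is within Euclidean distance $s$ of the true mean, except with probability $N/(ns^2)\le\rho^2/32$. The output then has $\ell_\infty$ error at most $2s$ and $\ell_2$ error at most $2s\sqrt N$. Take $s=\alpha/2$ for the first claim and $s=\alpha/(2\sqrt N)$ for the second. ☐

Both sample sizes match the lower bounds of (Hopkins et al., 2024) up to logarithmic factors. The polynomial-time estimators in that work need, up to logarithmic factors, $N^2$ and $N^3$ in place of $N$ and $N^2$.

## 6 Concluding Remarks

Some questions remain open. For arbitrary Bayesian networks, our dimension-free bound takes quasi-polynomial time, and we do not know whether polynomial time suffices. We also do not know whether the factor $\log(e/\delta)$ is necessary for dependent variables. Our samplers are approximate, with cost polynomial in $1/\eta$, although their disagreement has no additive error. An exact version would be useful. Finally, the cells of our rounding are not translates of a single tile, so an efficient construction with that additional symmetry is still missing.

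## References

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R., & Sudan, M. (2020). Optimality of correlated sampling strategies. *Theory of Computing*.

Bodlaender, H. (1998). A partial $k$-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*.

Broder, A. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., & Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*.

Burkholder, D. (1966). Martingale transforms. *Annals of Mathematical Statistics*.

Daliri, M., Musco, C., & Suresh, A. T. (2024). Coupling without communication and drafter-invariant speculative decoding. *arXiv preprint*.

Duffield, N., Lund, C., & Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*.

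Dwork, C., Naor, M., Pitassi, T., & Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.

Holenstein, T. (2007). Parallel repetition: Simplifications and the no-signaling case. *STOC*.

Honorio, J. (2011). Lipschitz parametrization of probabilistic graphical models. *UAI*.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., & Ye, C. (2024). Replicability in high dimensional statistics. *FOCS*.

Impagliazzo, R., Lei, R., Pitassi, T., & Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Kindler, G., O'Donnell, R., Rao, A., & Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. *FOCS*.

Kleinberg, J., & Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*.

Li, C. T., & El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*.

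Lindsten, F., Johansen, A., Naesseth, C., Kirkpatrick, B., Schön, T., Aston, J., & Bouchard-Côté, A. (2017). Divide-and-conquer with sequential Monte Carlo. *Journal of Computational and Graphical Statistics*.
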